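\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{test}{Test}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Audited sequential sampling and the price of unknown noise in stochastic derivative-free optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic derivative-free methods usually compute their sample sizes, or the boundaries of their sequential tests, from a bound on the noise. For a black box, neither this bound nor the smoothness of the objective is likely to be known.

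In this paper, we determine what this ignorance costs. Suppose that the objective has smoothness of order $s\ge2$ and that the noise has $p>1$ moments. We propose a direct-search method whose sequential test learns its sample sizes by auditing a few of its own decisions. Up to logarithms, its total sample complexity for gradient norm $\epsilon$ exceeds the bound obtained with known noise by one additive term, of order $\epsilon^{-2p/(p-1)}$. We prove that no method can avoid this term, although knowing either the noise or the smoothness removes it.

On strongly convex functions, the optimal complexity is therefore $\tilde\Theta(\epsilon^{-2r/(r-1)})$ with $r=\min\{s,p\}$: derivatives beyond the number of moments of the noise are of no use. On nonconvex functions with finite noise variance, we obtain $\tilde O(n^2\epsilon^{-6})$ for $s=2$ in dimension $n$, and the optimal complexity in any fixed dimension is $\tilde\Theta(\epsilon^{-4})$ for every $s\ge4$.
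\end{abstract}

\section{Introduction}\label{s1}

We are concerned with the problem
\[
\min_{x\in\mathbb{R}^n} f(x)
\]
when each oracle call at a point $x$ returns a sample $F(x,\xi)$, with a fresh independent $\xi$. The law of the noise may depend on $x$. We ask only that, for some $p>1$ and $\sigma\ge0$,
\begin{equation}\label{noise}
E[F(x,\xi)]=f(x),\qquad E|F(x,\xi)-f(x)|^p\le\sigma^p\qquad\text{for all }x.
\end{equation}
The gradient of $f$ is $L$-Lipschitz, and the initial point satisfies $f(x_0)-f^*\le\Gamma$, where $f^*=\inf f$. Further smoothness is described by two numbers $s\ge2$ and $H>0$: for every $x$ there is a polynomial $\Pi_x$ of degree less than $s$ such that
\begin{equation}\label{smooth}
\|\nabla f(z)-\nabla\Pi_x(z)\|\le H\|z-x\|^{s-1}\qquad\text{for all }z.
\end{equation}
This holds on the usual H\"older classes, and it is automatic for $s=2$ and $H=L$. These assumptions are in force throughout. The goal is an $\epsilon$-stationary point, meaning $\|\nabla f(x)\|\le\epsilon$, and the cost is the total number of samples. We write
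\[
t'=\frac{t}{t-1}\quad(t>1),\qquad q=\max\{2,p'\},
\]
and a tilde over $O$ or $\Theta$ hides logarithmic factors.

In derivative-free optimization (DFO), a method must decide whether small variations in the observed values belong to the function or to the noise. If it knows $(p,\sigma)$, it can discard variations below the noise level. If it knows $(s,H)$, it can discard those that are too rough. We study the case in which it knows neither.

\subsection{A brief literature review of sampling and adaptivity in stochastic DFO}

Under finite variance, direct-search and trust-region methods typically use $\Theta(\delta^{-4})$ samples to test a decrease of order $\delta^2$, where $\delta$ is the stepsize; see \cite{survey,RVZ}. Sequential tests can stop earlier when the decrease is far from the threshold~\cite{ACG,DRV}. Our starting point is the work of Ding, Rinaldi, and Vicente~\cite{DRV}. They quantify this saving for Gaussian noise and prove an $O(n\epsilon^{-2})$ iteration bound. They give no total sample bound, but their worst-case cost per test at $\delta\approx\epsilon/\sqrt n$ suggests $n^3\epsilon^{-6}$. Their boundaries depend on the variance, and they leave open the treatment of other noise laws and of unknown variance. Noise estimates are widely used in DFO \cite{MW,SHP}. A recent total complexity analysis of a sampling rule based on the empirical variance assumes four moments~\cite{DSC}.

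Methods tuned to the smoothness class can profit from $s>2$. For strongly convex functions, an optimality gap of $\epsilon^2$ costs $\Theta(\epsilon^{-2s'})$ samples \cite{PT}, and the dependence on $n$ was recently settled \cite{Log,Zha}. For nonconvex functions, \cite{ACPT} proves the bound $O(n^2\epsilon^{-(4s-2)/(s-1)})$, for noise that is independent of the sampled directions. In fixed dimension, combining the $\epsilon^{-s'}$ iterations of high-order regularization~\cite{BGMST} with sample averaging leads one to expect $\epsilon^{-3s'}$ when all parameters are known.

With stochastic gradients, unknown parameters can be handled by running a grid of tunings and selecting the output with the smallest estimated gradient \cite{AK,Zhao}. In global optimization one can select by function value~\cite{BGV}. Neither device is directly available here, since a finite-difference gradient needs the very parameters that are missing.

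Obstructions to adaptation are known in other settings. They include tests of a mean~\cite{BS}, regularization without a noise level~\cite{Bak}, density estimation with unknown contamination and smoothness~\cite{LG}, and stochastic convex optimization with unknown distance and Lipschitz constant~\cite{CH}. Our lower bound uses the rare-event device of \cite{BS,CH}, and the ambiguity it exploits is close to that of~\cite{LG}. We are not aware of an earlier determination of the price of unknown noise in DFO.

\subsection{Our contribution}

In Section~\ref{s2}, we observe that the accurate tests of~\cite{DRV} cannot exist without a noise bound. We replace them with a sequential test that is allowed to be wrong, but whose estimates can be audited afterwards.

In Section~\ref{s3}, we show that polylogarithmically many audits suffice to calibrate an entire run. The resulting method receives none of $p,\sigma,s,H,L,\Gamma,\epsilon$. Besides $x_0$ and a budget, it needs only a maximal model order and a range parameter, whose effect on the cost is polylogarithmic. Theorem~\ref{main} bounds its complexity for each individual $f$. In the worst case, and in fixed dimension, the bound is
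\begin{equation}\label{intro}
\tilde O\big(\epsilon^{-s'(1+q)}+\epsilon^{-2p'}\big).
\end{equation}
For $p=2$ the exponent is $\max\{3s',4\}$, which is below that of~\cite{ACPT} for every $s>2$. For $s=p=2$, the leading term is $n^2L^3\Gamma\sigma^2\epsilon^{-6}$. The same algorithm needs only $\tilde O(nL\Gamma\epsilon^{-2})$ samples if the noise happens to vanish.

In Section~\ref{s4}, we prove that the second term in \eqref{intro} is necessary for every method, with the same dependence on $L$ and $\sigma$ as in our upper bound. This determines the optimal exponent on strongly convex functions for all $s$ and $p$, and on nonconvex functions whenever that term dominates.

\section{Sequential testing framework under unknown noise}\label{s2}

\subsection{Testing for decrease without a noise bound}

In~\cite{DRV}, one observes copies of a random variable $Y$ whose mean $\mu$ is the required decrease minus the true decrease. A test is $C$-accurate if it accepts the step with probability at least $1/2$ when $\mu\le0$, and at most $C/\mu$ when $\mu>0$. The argument of Bahadur and Savage~\cite{BS} shows that estimating the variance cannot provide such a test.

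\begin{proposition}
For any $C>0$, no test that stops almost surely is $C$-accurate for all bounded random variables $Y$.
\end{proposition}

\begin{proof}
For some $N$, such a test accepts $Y\equiv-1$ within $N$ samples with probability at least $1/3$. Now let $Y$ equal a large constant with probability $1/(2N)$, and $-1$ otherwise. The test accepts with probability at least $1/6$, while $\mu$ is arbitrarily large.
\end{proof}

\subsection{Estimates and audits}

Fix an integer $\ell\ge1$ and let $b=512\ell$. To form an \emph{interval of batch size $m$} at a point $z$, we compute $b$ independent averages of $m$ samples each. The interval $I$ runs from the $(b/8)$-th smallest average to the $(b/8)$-th largest. Its midpoint is an \emph{estimate} $\hat f(z)$. This is a variant of the median of means and of the batch intervals in~\cite{KBW}. Let
\[
e(m)=144\,\sigma m^{-1/q},\qquad \eta(m)=144\,\sigma m^{-1/p'}\le e(m).
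\]
We call $I$ \emph{valid} if
\[
I\subseteq[f(z)-e(m),f(z)+e(m)]\qquad\text{and}\qquad \operatorname{dist}(f(z),I)\le\eta(m).
\]
By Lemma~\ref{A1} in the Appendix, this holds with probability at least $1-3\exp(-4\ell)$. The quantity $\eta(m)$ bounds the part of the error that the spread of the data does not reveal.

Fix also a large batch size $M$. Intervals of this size used for checking are called \emph{reference intervals}. We set
\[
\omega=\sqrt n\,\eta(M).
\]

\begin{definition}[Audit]
An estimate $\hat f(z)$ \emph{passes} its audit at tolerance $\tau$ if the reference interval at $z$ lies in $[\hat f(z)-\tau/\sqrt n,\hat f(z)+\tau/\sqrt n]$. Otherwise it \emph{fails}.
\end{definition}

An audit uses neither $p$ nor $\sigma$, and both of its outcomes are informative.

\begin{lemma}\label{audit}
Suppose that $\hat f(z)$ comes from a valid interval of batch size $m\le M$ and that the reference interval is valid. If the estimate passes, then $|\hat f(z)-f(z)|\le(\tau+\omega)/\sqrt n$. If it fails, then $m<(288\sqrt n\,\sigma/\tau)^q$.
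\end{lemma}

\begin{proof}
Some point of the reference interval is within $\eta(M)$ of $f(z)$, which gives the first claim. A failure implies $\tau/\sqrt n<e(m)+e(M)\le2e(m)$, which gives the second.
\end{proof}

\subsection{The proposed sequential test}

Tolerances and stepsizes are both taken from the grid
\[
\G=\{2^j:\ j\in\mathbb{Z},\ |j|\le4\ell\},\qquad \nu=|\G|=8\ell+1.
\]
Let the integer $\bar s\ge2$ be the largest smoothness order that we wish to exploit. If $\bar s=2$, set $\Lambda=0$. If $\bar s\ge3$, fix a subset $\mathcal{Y}$ of the unit ball that is poised for interpolation of degree $\bar s-1$ (see~\cite{CSV}). With $\lambda_i$ denoting its Lagrange polynomials, set
\[
\Lambda=\max\Big\{8,\ 1+3\max_{\|z\|\le1}\sum_i\big(|\lambda_i(z)|+\|\nabla\lambda_i(z)\|\big)\Big\}.
\]
We write $\varphi_{x,\delta}$ for the polynomial of degree at most $\bar s-1$ that interpolates $\hat f$ on $x+\delta\mathcal{Y}$.

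A \emph{stage} at a point $x$, with tolerance $\tau$ and batch size $m$, consists of the following three steps. The point $x$, and every other point whose value is needed, is estimated once in the stage, from fresh samples.

\begin{enumerate}
\item \emph{Search.} If $\bar s\ge3$, compute for every $\delta\in\G$ a point
\[
y_\delta\in\operatorname*{argmin}_{\|z-x\|\le\delta}\ \varphi_{x,\delta}(z)+3\Lambda\tau\|z-x\|^2/\delta^2.
\]
Call $\delta$ admissible if $\hat f(y_\delta)\le\hat f(x)+3\Lambda\tau$ and
\begin{equation}\label{adm}
\|\nabla\varphi_{y_\delta,\gamma}(y_\delta)\|\le8\Lambda\tau/\gamma\qquad\text{for all }\gamma\in\G\text{ with }\gamma\le\delta.
\end{equation}
The \emph{center} of the stage is $y=y_\delta$ for the largest admissible $\delta$. If there is none, or if $\bar s=2$, the center is $y=x$.

\item \emph{Poll.} For every $\delta\in\G$, repeat the following $b$ times. Draw a uniformly random orthonormal basis $d_1,\dots,d_n$ and form
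\[
v=\sum_{i=1}^n\frac{\hat f(y+\delta d_i)-\hat f(y-\delta d_i)}{2\delta}\,d_i .
\]
Estimate $f$ at $y-\delta d$, where $d$ is a unit vector with $v^\top d=\|v\|$.

\item \emph{Decision.} The stage is \emph{successful} if some estimated point $z$ satisfies $\hat f(z)\le\hat f(x)-4\tau$.
\end{enumerate}

Condition \eqref{adm} is a form of Lepski's rule~\cite{Lep}, and is reliable only if the errors are of order $\tau$. The poll around its output protects us when they are not. A stage estimates at most
\[
W=1+\nu b(2n+1)+\nu\big(1+(1+\nu)|\mathcal{Y}|\big)
\]
points, where $\mathcal{Y}=\emptyset$ if $\bar s=2$.

\begin{test}[A sequential test of sufficient decrease]\label{ST}
Let $x$, a target $\tau_{\min}\in\G$, and a table of batch sizes $m(\tau)\le M$ be given.
\begin{itemize}
\item[] \textbf{For} $\tau=2^{4\ell},2^{4\ell-1},\dots,\tau_{\min}$, run a stage at $x$ with tolerance $\tau$ and batch size $m(\tau)$. If it is successful, stop and \emph{accept} the point $z$.
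\item[] If no stage is successful, \emph{reject}.
\end{itemize}
\end{test}

As in~\cite{DRV}, a large decrease ends the test early. Here the table $m(\cdot)$ plays the role of the boundary, and it will be learned.

\subsection{Accuracy of an unsuccessful stage}

We need the grid to be wide enough.

\begin{assumption}\label{range}
We have $s\le\bar s$, with $H=L$ if $\bar s=2$, and $L,H,\Gamma,\epsilon\in[2^{-\ell},2^\ell]$.
\end{assumption}

A stage \emph{passes} if all its estimates pass at its tolerance, and \emph{fails} otherwise. It is \emph{valid} if two conditions hold. First, its intervals and the reference intervals at its points are valid. Second, for each $\delta\in\G$, one of its $b$ bases satisfies
\begin{equation}\label{basis}
\Big\|\sum_{i=1}^n\frac{f(y+\delta d_i)-f(y-\delta d_i)}{2\delta}\,d_i-\nabla f(y)\Big\|\le2L\delta .
\end{equation}
By Lemma~\ref{A2}, each basis does so with probability at least $1/2$. Define
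\[
\kappa=29+18\Lambda,\qquad U(\tau)=\kappa H^{1/s}\tau^{1/s'}.
\]
The next lemma covers the two cases $\tau\ge\omega$ and $\tau<\omega$. The algorithm will never know which one holds.

\begin{lemma}\label{stall}
Let Assumption~\ref{range} hold and $\omega\le2^{4\ell}$. Let $y$ be the center of a valid, unsuccessful stage at $x$ that has tolerance $\tau$ and passes.
\begin{enumerate}
\item[(i)] If $\tau\ge\omega$, then $\|\nabla f(y)\|\le U(\tau)$ and $|f(y)-f(x)|\le\kappa\tau$.
\item[(ii)] If $\tau<\omega$, then $\|\nabla f(y)\|\le\kappa\sqrt{L\omega}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t=\max\{\tau,\omega\}$. By Lemma~\ref{audit}, every estimate has error at most $2t/\sqrt n$.

We first consider the poll. By Assumption~\ref{range}, there is $\delta\in\G$ with $\frac12\sqrt{t/L}<\delta\le\sqrt{t/L}$. For a basis satisfying \eqref{basis}, we have $\|v-\nabla f(y)\|\le2L\delta+2t/\delta$. Also $\nabla f(y)^\top d\ge\|\nabla f(y)\|-2\|v-\nabla f(y)\|$. The Lipschitz continuity of $\nabla f$ then gives
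\[
\hat f(y)-\hat f(y-\delta d)\ \ge\ \delta\,\nabla f(y)^\top d-\tfrac12L\delta^2-4t\ \ge\ \delta\|\nabla f(y)\|-\tfrac92L\delta^2-8t .
\]
By construction $\hat f(y)\le\hat f(x)+3\Lambda\tau$. As the stage is unsuccessful, the left-hand side is less than $(4+3\Lambda)t$. Hence
\begin{equation}\label{safe}
\|\nabla f(y)\|\le(29+6\Lambda)\sqrt{Lt},
\end{equation}
which proves (ii).

Now let $\tau\ge\omega$, so that all errors are at most $2\tau$. From $-4\tau<\hat f(y)-\hat f(x)\le3\Lambda\tau$ we get $|f(y)-f(x)|\le(8+3\Lambda)\tau\le\kappa\tau$. If $\bar s=2$, the gradient bound in (i) is \eqref{safe}. It remains to treat $\bar s\ge3$.

Let $\delta$ now be the largest power of two with $H\delta^s\le\tau$. It lies in $\G$ by Assumption~\ref{range}. Consider any model $\varphi_{z,\gamma}$ built in the stage with $\gamma\le\delta$, and normalize $\Pi_z(z)=f(z)$. On the ball of radius $\gamma$ about $z$, \eqref{smooth} gives $|f-\Pi_z|\le\tau$ and $\|\nabla f-\nabla\Pi_z\|\le\tau/\gamma$. The interpolation data thus differ from the values of $\Pi_z$ by at most $3\tau$. Since interpolation reproduces $\Pi_z$, on this ball we have
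\begin{equation}\label{model}
|\varphi_{z,\gamma}-f|\le\Lambda\tau,\qquad \|\nabla\varphi_{z,\gamma}-\nabla f\|\le\Lambda\tau/\gamma .
\end{equation}

Suppose that $\|y_\delta-x\|=\delta$. Then $\varphi_{x,\delta}(y_\delta)\le\varphi_{x,\delta}(x)-3\Lambda\tau$, and so
\[
\hat f(y_\delta)\le\hat f(x)-\Lambda\tau+4\tau\le\hat f(x)-4\tau.
\]
This would make the stage successful. Therefore $y_\delta$ is an interior minimizer, and $\|\nabla\varphi_{x,\delta}(y_\delta)\|\le6\Lambda\tau/\delta$. By \eqref{model}, $\|\nabla f(y_\delta)\|\le7\Lambda\tau/\delta$. Applying \eqref{model} at $z=y_\delta$ now gives \eqref{adm}. Moreover, $\varphi_{x,\delta}(y_\delta)\le\varphi_{x,\delta}(x)$ gives $\hat f(y_\delta)-\hat f(x)\le(2\Lambda+4)\tau\le3\Lambda\tau$. Thus $\delta$ is admissible.

The center $y$ comes from an admissible stepsize that is at least $\delta$, so it satisfies the inequality in \eqref{adm} with $\gamma=\delta$. A last use of \eqref{model} yields $\|\nabla f(y)\|\le9\Lambda\tau/\delta\le18\Lambda H^{1/s}\tau^{1/s'}$.
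\end{proof}

\section{Sample complexity of direct search with audits}\label{s3}

Auditing one iteration costs about as much as a whole run, so few iterations can be audited. Choosing one at random is not enough, because a rare wrong step may undo many correct ones. We therefore combine a random choice with a bisection, in the manner of the monotonicity spot-checker of Erg\"un et al.~\cite{EKKRV}.

The algorithm works in rounds. Within a round, each point has a single reference interval, computed when first needed. Its midpoint is denoted by $g(z)$.

\begin{algo}[Direct search based on audited sequential testing]\label{alg}
The inputs are $x_0$, a budget $N$, an integer $\ell\ge\log_2N$, and $\bar s$. Let $R=72\ell^2$, and let $M\ge1$ be the largest power of two with $4R\nu WbM\le N$ (return $x_0$ if there is none). Set $\hat x=x_0$, $\tau_{\min}=2^{4\ell}$, and $m(\cdot)\equiv1$. Perform the following round $R$ times, stopping earlier if $\tau_{\min}\notin\G$, and return $\hat x$.
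\begin{enumerate}
\item \emph{Run.} For $k=0,1,\dots$, apply Test~\ref{ST} at $x_k$. If it accepts, let $x_{k+1}$ be the accepted point, $\tau_k$ the tolerance of the successful stage, and $w_k$ the largest batch size used by the test. Stop when the test rejects or when $w_0+\dots+w_k\ge M$.

\item \emph{If the test rejected,} audit its last stage. If this stage passes, set $\hat x$ to its center and halve $\tau_{\min}$.

\item \emph{Otherwise,} let $x_0,\dots,x_T$ be the iterates and define
\[
\Phi_k=g(x_k)+2\sum_{i<k}\tau_i .
\]
Call a pair $(i,j)$ with $i<j$ \emph{rising} if $\Phi_j>\Phi_i$. Draw $k\in\{0,\dots,T-1\}$ with probability proportional to $w_k$, and start from $(i,j)=(0,T)$. While $j>i+1$, split the pair at $\lfloor(i+j)/2\rfloor$. Move to the first rising half if there is one, and otherwise to the half that spans $(k,k+1)$. On reaching $(k^\star,k^\star+1)$, audit all stages of iteration $k^\star$.

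\item \emph{Update.} For each audited stage that fails, replace the corresponding $m(\tau)$ by $\min\{2m(\tau),M\}$.
\end{enumerate}
\end{algo}

A rising pair always has a rising half. Thus the current pair either is rising or spans $(k,k+1)$, and Step 3 is well defined. The first lemma checks the budget.

\begin{lemma}\label{budget}
Algorithm~\ref{alg} uses at most $N$ samples.
\end{lemma}

\begin{proof}
A test whose largest batch size is $w$ uses at most $\nu Wbw$ samples. These sizes sum to less than $M$ before the last test of a run, and so to less than $2M$ in all. The bisection needs at most $\ell+2\le\nu W$ reference intervals, because $T\le M\le2^\ell$. The audit needs at most $\nu W$ more. A round therefore costs at most $4\nu WbM$.
\end{proof}

For the analysis, we imagine that the reference intervals at all points of a run are drawn immediately after Step 1, and that only those consulted are charged. This does not change the law of the algorithm. A round is \emph{valid} if all its stages are valid. In Step 3, an index $k$ is \emph{clean} if drawing it would lead to no failed stage. Both properties are determined before $k$ is drawn.

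The next lemma says that the clean iterations form a descent sequence, whatever happens between them.

\begin{lemma}\label{mono}
If $k$ is clean, then all stages of iteration $k$ pass and $g(x_k)\le g(x_0)$. If $k<j$ are both clean, then $g(x_j)\le g(x_k)-2\tau_k$.
\end{lemma}

\begin{proof}
If the successful stage of an iteration $i$ passes, then $g(x_i)-g(x_{i+1})\ge4\tau_i-2\tau_i$, so $(i,i+1)$ is not rising. A bisection that meets a rising pair or half ends at a rising pair. Hence the bisection for a clean $k$ meets none, and $k^\star=k$.

The halves discarded to the left of $k$ tile $[0,k]$, and none is rising. This gives $\Phi_k\le\Phi_0$ and the first claim.

The bisections for clean $k<j$ separate at some index $c$ with $k+1\le c\le j$. The range $[k+1,c]$ is tiled by halves discarded for $k$, and $[c,j]$ by halves discarded for $j$. Therefore $\Phi_j\le\Phi_c\le\Phi_{k+1}\le\Phi_k$, which gives the second claim.
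\end{proof}

We now introduce the quantity that measures the difficulty of $f$. For $u>0$, let
\[
a(u)=(u^s/H)^{1/(s-1)}
\]
be the decrease associated with gradient norm $u$. For $s=2$ and $H=L$ it equals $u^2/L$. Let $K(u)$ be the least number of closed intervals of length $a(u)$ that cover
\[
V(u)=\{f(x_0)\}\cup\{f(x):\ f(x)\le f(x_0),\ \|\nabla f(x)\|\le u\}.
\]
This is a covering number of near-critical values, as studied by Yomdin~\cite{Yom}. One always has $1\le K(u)\le1+\Gamma/a(u)$. Set
\[
Q(\epsilon)=\sup_{u\ge\epsilon}\ K(u)\Big(1+\frac{\sqrt n\,\sigma}{a(u)}\Big)^q .
\]

Let $\tau_\epsilon$ be the largest power of two with $U(\tau_\epsilon)\le\epsilon$. A round is \emph{productive} if it halves $\tau_{\min}$ or increases an entry of the table. We show that rounds are likely to be productive until the target falls below $\tau_\epsilon$.

\begin{lemma}\label{prod}
Let Assumption~\ref{range} hold, and suppose that
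\begin{equation}\label{M1}
M\ge12\nu\kappa^2(576\kappa^2)^q\,Q(\epsilon).
\end{equation}
Then $\tau_\epsilon\in\G$ and $\omega\le\tau_\epsilon/2$. Suppose further that a round starts with $\tau_{\min}\ge\tau_\epsilon$, and that it and all earlier rounds are valid. Then, given the past, its run, and its reference intervals, the round is productive with probability at least $1/2$.
\end{lemma}

\begin{proof}
We have $a(U(\tau))=\kappa^{s'}\tau$ with $1<s'\le2$. Hence $a(\epsilon)/(2\kappa^2)<\tau_\epsilon\le a(\epsilon)$. Since $a(\epsilon)\in[2^{-3\ell},2^{3\ell}]$ and $2\kappa^2\le M\le2^\ell$, it follows that $\tau_\epsilon\in\G$.

Put $\bar m(\tau)=2(1+288\sqrt n\,\sigma/\tau)^q$. For $\tau\ge\tau_\epsilon$ we have $U(2\tau)>\epsilon$ and $a(U(2\tau))\le2\kappa^2\tau$. Thus
\begin{equation}\label{Km}
K(U(2\tau))\,\bar m(\tau)\le2(576\kappa^2)^qQ(\epsilon)\le\frac{M}{6\nu\kappa^2}.
\end{equation}
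In particular $M\ge\bar m(\tau_\epsilon)$, and so
\begin{equation}\label{eM}
\omega\le\sqrt n\,e(M)\le\tau_\epsilon/2 .
\end{equation}

By Lemma~\ref{audit}, valid rounds preserve the inequality $m(\tau)\le\bar m(\tau)$. As $\bar m$ is nonincreasing, $w_k\le\bar m(\tau_k)$. The same lemma shows that a stage with $\tau\ge\tau_\epsilon$ can fail only if $m(\tau)<M$. Any failed audit therefore makes the round productive. There are two cases.

\textbf{Case 1.} The test rejected. The last stage either passes or fails, and in both events the round is productive.

\textbf{Case 2.} The run stopped with $\sum_kw_k\ge M$. It suffices to show that the clean indices have total weight at most $M/2$. Fix $\tau\in\G$ with $\tau\ge\tau_\epsilon$, and consider the clean indices with $\tau_k=\tau$. By Lemma~\ref{mono} and \eqref{eM}, their values $f(x_k)$ are at least $\tau$ apart and do not exceed $f(x_0)+\tau$. We claim that there are at most $3\kappa^2K(U(2\tau))$ of them.

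If $\tau=2^{4\ell}$, there are at most three, because $\Gamma\le\tau$. Otherwise, iteration $k$ contains an unsuccessful stage of tolerance $2\tau\ge\omega$, and this stage passes. By Lemma~\ref{stall}(i), its center $y$ satisfies $\|\nabla f(y)\|\le U(2\tau)$ and $|f(y)-f(x_k)|\le2\kappa\tau$. The number $\min\{f(y),f(x_0)\}$ then belongs to $V(U(2\tau))$ and is within $2\kappa\tau$ of $f(x_k)$. So the values $f(x_k)$ lie in $K(U(2\tau))$ intervals of length at most $(2\kappa^2+4\kappa)\tau$. Each interval contains at most $2\kappa^2+4\kappa+1\le3\kappa^2$ of them, as claimed.

By \eqref{Km}, these indices have total weight at most $M/(2\nu)$. Summing over the at most $\nu$ tolerances completes the proof.
\end{proof}

We can now state the upper bound.

\begin{theorem}\label{main}
Let Assumption~\ref{range} hold, and suppose that
\begin{equation}\label{bound}
N\ \ge\ C\,n\,\ell^7\left[\,Q(\epsilon)+\Big(\frac{\sqrt n\,L\sigma}{\epsilon^2}\Big)^{p'}\right].
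\end{equation}
Then Algorithm~\ref{alg} uses at most $N$ samples and, with probability at least $1-2^{-\ell}$, returns an $\epsilon$-stationary point. The constant $C$ depends only on $p$ if $\bar s=2$, and only on $p$, $n$, and $\bar s$ otherwise.

If either $(p,\sigma)$ or $(s,H,\epsilon)$ is known, the algorithm can be stopped so that the same conclusion holds without the second term in \eqref{bound}.
\end{theorem}

\begin{proof}
We have $M>N/(8R\nu Wb)$ and $R\nu Wb=O(n\ell^6)$, with an absolute constant if $\bar s=2$. For a suitable $C$, the first term in \eqref{bound} therefore gives \eqref{M1}. The second gives $M\ge(144\kappa^2\sqrt n\,L\sigma/\epsilon^2)^{p'}$, that is,
\begin{equation}\label{M2}
\kappa\sqrt{L\omega}\le\epsilon .
\end{equation}

There are at most $2N$ intervals, counting those drawn only for the analysis. There are at most $N$ pairs consisting of a stage and a poll stepsize. Each uses fresh randomness. By Lemmas~\ref{A1} and~\ref{A2}, all rounds are valid except with probability $6N\exp(-4\ell)+N2^{-b}$.

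For $i=1,\dots,R$, let $X_i=1$ if at least one of the following occurs, and $X_i=0$ otherwise:
\begin{itemize}
\item the target fell below $\tau_\epsilon$ before round $i$ (this includes early termination);
\item one of the rounds $1,\dots,i$ is invalid;
\item round $i$ is productive.
\end{itemize}
By Lemma~\ref{prod}, $X_i$ has conditional mean at least $1/2$ given the earlier rounds. By the Azuma--Hoeffding inequality, $\sum_iX_i>R/4$ except with probability $\exp(-R/8)$. Since $N\le2^\ell$, the exceptional probabilities sum to less than $2^{-\ell}$.

Outside these events, the target falls below $\tau_\epsilon$, because at most $\nu(1+\ell)\le R/4$ rounds can be productive. Thus $\hat x$ is the center of a valid, unsuccessful stage that passes and has tolerance $\tau\le\tau_\epsilon$. Lemma~\ref{stall} and \eqref{M2} give
\[
\|\nabla f(\hat x)\|\le\max\{U(\tau_\epsilon),\kappa\sqrt{L\omega}\}\le\epsilon .
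\]

For the last claim, stop once $\tau_{\min}<\omega$ if $(p,\sigma)$ is known, and once $\tau_{\min}<\tau_\epsilon$ if $(s,H,\epsilon)$ is known. The output then has $\omega\le\tau\le\tau_\epsilon$. Only Lemma~\ref{stall}(i) is used, so \eqref{M2} is not needed.
\end{proof}

The choice $\ell=\lceil\log_2N\rceil^2$ satisfies the range condition, for large $N$, whenever $L,H,\Gamma,\epsilon$ and their reciprocals are polynomial in $N$. We record the two extreme cases of $K$.

\begin{corollary}\label{cor}
Algorithm~\ref{alg} has the following sample complexities.
\begin{enumerate}
\item[(i)] For $\bar s=2$, with no hidden polynomial dependence on $n$,
\[
\tilde O\left(n\Big(1+\frac{L\Gamma}{\epsilon^2}\Big)\Big(1+\frac{\sqrt n\,L\sigma}{\epsilon^2}\Big)^q\right).
\]
\item[(ii)] For $s\le\bar s$ and fixed $n,L,H,\Gamma,\sigma$, the bound \eqref{intro}.
\item[(iii)] If in addition $K$ is bounded, $\tilde O(\epsilon^{-2r'})$ with $r=\min\{s,p\}$.
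\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from $K(u)\le1+\Gamma/a(u)$ and $p'\le q$. In (iii), the exponent in \eqref{bound} is $\max\{s'q,2p'\}$. This equals $2\max\{s',p'\}$ if $p\ge2$, and $2p'$ if $p<2$. In both cases it is $2r'$.
\end{proof}

Part (iii) does not require convexity. Suppose that $f$ is $C^2$ and that $\{f\le f(x_0)\}$ is compact and contains only nondegenerate critical points. For small $u$, the set $V(u)$ then lies within $O(u^2)$ of finitely many values, so $K$ is bounded. For such a function, the early termination of Test~\ref{ST} makes the whole optimization cost about as much as a bounded number of its hardest tests.

\section{A matching lower bound}\label{s4}

We now show that the second term in \eqref{bound} cannot be removed. A method may be randomized, may query any points, and may choose when to stop. It \emph{solves} a problem within $N\ge1$ samples if, with probability at least $2/3$, it stops after at most $N$ samples at an $\epsilon$-stationary point. We take $x_0=0$.

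\subsection{Two problems that cannot be told apart}

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following property. For all $n\ge1$, $p>1$, and $L,\sigma,\epsilon>0$, there exist
\begin{enumerate}
\item[(a)] an oracle satisfying \eqref{noise} for the quadratic $f_0(x)=L\|x\|^2/4$, and
\item[(b)] a $C^\infty$ function $f_1$ with $\frac L4I\preceq\nabla^2f_1\preceq LI$ and $\|\nabla f_1(0)\|=3\epsilon$, observed without noise,
\end{enumerate}
such that any method solving both problems within $N$ samples satisfies
\[
N\ge\frac12\Big(\frac{c_0L\sigma}{\epsilon^2}\Big)^{p'} .
\]
\end{theorem}

\begin{proof}
Fix a smooth $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Let $\psi(x)=c\,x^{(1)}\chi(\|x\|^2)$, where $x^{(1)}$ is the first coordinate. We choose the absolute constant $c\in(0,1]$ so that $|\psi|\le1$ and $\|\nabla^2\psi\|\le1/4$. Set
\[
\delta=\frac{3\epsilon}{cL},\qquad f_1(x)=f_0(x)+L\delta^2\psi(x/\delta).
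\]
Then $f_1$ has the properties in (b). If $\|\nabla f_0(x)\|\le\epsilon$, then $\|x\|\le2\epsilon/L\le\delta$. At such a point $\|\nabla f_1(x)-\nabla f_0(x)\|=3\epsilon$, so $\|\nabla f_1(x)\|\ge2\epsilon$. The two functions thus have no common $\epsilon$-stationary point.

Let $\theta=(2L\delta^2/\sigma)^{p'}$. We prove that $N\ge1/(2\theta)$, which is the claim with $c_0=c^2/18$. We may assume that $\theta\le1$. With $\xi$ a Bernoulli variable of mean $\theta$, define
\[
F(x,\xi)=f_1(x)-\frac{\xi}{\theta}\big(f_1(x)-f_0(x)\big).
\]
Its mean is $f_0(x)$, and
\[
\big(E|F(x,\xi)-f_0(x)|^p\big)^{1/p}\le L\delta^2\big(1+\theta^{-1/p'}\big)\le\sigma .
\]

Run the method on both problems with the same internal randomness. With probability at least $1-N\theta$, independently of that randomness, the first $N$ copies of $\xi$ vanish. On this event the first $N$ answers in (a) are exact values of $f_1$, so success on (b) implies failure on (a). Hence $\frac23(1-N\theta)\le\frac13$.
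\end{proof}

\subsection{The optimal exponent}

Fix $n$, $s\ge2$, and $p>1$. Let $\mathcal{C}$ be the set of $C^2$ functions with $\frac14I\preceq\nabla^2f\preceq I$ and $f(0)-f^*\le1$. Let $\mathcal{P}_0$ consist of these functions with exact values. Let $\mathcal{P}_{s,p}$ consist of those that satisfy \eqref{smooth} with $H=1$, together with all oracles that satisfy \eqref{noise} with $\sigma=1$. A method that knows neither the noise nor the smoothness must at least handle both families. Let $N^*(\epsilon)$ be the least $N$ such that a single method solves every problem in $\mathcal{P}_0\cup\mathcal{P}_{s,p}$ within $N$ samples.

\begin{theorem}\label{exact}
As $\epsilon\to0$,
\[
N^*(\epsilon)=\tilde\Theta\big(\epsilon^{-2r/(r-1)}\big),\qquad r=\min\{s,p\}.
\]
If $\mathcal{C}$ is enlarged to all functions with $1$-Lipschitz gradient and $f(0)-f^*\le1$, then $N^*(\epsilon)=\tilde\Theta(\epsilon^{-2p'})$ whenever $2p'\ge s'(1+q)$. For $p\le2$, this condition is $s\ge2p$.
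\end{theorem}

\begin{proof}
For the upper bounds, run Algorithm~\ref{alg} with $\bar s=\lceil s\rceil$ and with $\ell$ a large multiple of $\log(1/\epsilon)$. On $\mathcal{C}$ we have $f-f^*\le2\|\nabla f\|^2$. Since $\min\{1,2u^2\}\le2u^{s'}$, this gives $K\le3$ on $\mathcal{P}_{s,p}$, and Corollary~\ref{cor}(iii) applies. On $\mathcal{P}_0$, we apply Theorem~\ref{main} to the same algorithm with smoothness order $2$ and $\sigma=0$, and obtain $\tilde O(1)$. For the enlarged class, the two bounds are \eqref{intro} and $\tilde O(\epsilon^{-2})$.

Theorem~\ref{lower} with $L=\sigma=1$ gives $N^*=\Omega(\epsilon^{-2p'})$ for both classes, since its two problems belong to $\mathcal{P}_{s,p}$ and $\mathcal{P}_0$ for small $\epsilon$.

It remains to show that $N^*=\Omega(\epsilon^{-2s'})$, which follows from the classical two-point argument of~\cite{PT}. Choose $c_1\in(0,1]$ so that $c_1\psi$ satisfies \eqref{smooth} with $H=1$. Let $f_2=f_0+c_1\delta^s\psi(\cdot/\delta)$, where now $cc_1\delta^{s-1}=3\epsilon$. For small $\epsilon$ we have $2\epsilon\le\delta\le1$. Both $f_0$ and $f_2$ then lie in $\mathcal{C}$ and satisfy \eqref{smooth} with $H=1$. As above, they have no common $\epsilon$-stationary point. Under additive Gaussian noise with unit $p$-th moment, the laws of $N$ adaptive observations have Kullback--Leibler divergence $O(N\delta^{2s})$. Solving both problems requires total variation distance at least $1/3$. Pinsker's inequality gives $N=\Omega(\delta^{-2s})=\Omega(\epsilon^{-2s'})$.
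\end{proof}

To see the size of the effect, take $p=2$ and $s$ large in the strongly convex case. By Theorem~\ref{main}, the family $\mathcal{P}_0$ alone needs polylogarithmically many samples. The family $\mathcal{P}_{s,2}$ alone needs $\tilde O(\epsilon^{-2s'})$, which is close to $\epsilon^{-2}$. Their union needs $\epsilon^{-4}$.

\section{Concluding remarks}\label{s5}

We have shown that sequential sampling in DFO needs neither Gaussian noise nor a variance bound. Ignorance of both the noise and the smoothness costs an additive term of order $(L\sigma/\epsilon^2)^{p/(p-1)}$, and this term is unavoidable. It does not affect the exponent in \eqref{bound} when $s=2$ or $p\ge s$. In particular, Gaussian noise of unknown variance incurs no polynomial loss. Under finite variance alone, the $\epsilon^{-4}$ cost of one classical sufficient decrease test is a barrier at every order of smoothness.

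Our results have some limitations. We do not prove that the first term in \eqref{intro} is optimal for nonconvex functions, nor that our dependence on $n$ is optimal. The lower bound uses noise whose law depends on $x$, as \eqref{noise} permits, and says nothing about identically distributed additive noise. Finally, we count only samples. The logarithmic factors are large, and for $\bar s\ge3$ the search step minimizes polynomials over balls, so a practical implementation would require further work.

\appendix
\section{Appendix (Auxiliary results)}

\begin{lemma}\label{A1}
An interval of any batch size $m$ is valid with probability at least $1-3\exp(-b/128)$.
\end{lemma}

\begin{proof}
The case $\sigma=0$ is trivial. Let $Z_1,\dots,Z_m$ be the errors in one batch, with average $\bar Z$, and let $\alpha=\min\{p,2\}$. The von Bahr--Esseen inequality~\cite{vBE} states that $E|\sum_iZ_i|^\alpha\le2\sum_iE|Z_i|^\alpha$ for independent centered variables. With Markov's inequality, it gives
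\begin{equation}\label{a1}
P(|\bar Z|>e(m))\le1/16 .
\end{equation}

Next let $B=\sigma(16m)^{1/p}$ and $\tilde Z_i=Z_i\mathbf{1}\{|Z_i|\le B\}$. With probability at least $15/16$, no term is altered. Also $|E\tilde Z_i|\le\sigma^p/B^{p-1}=B/(16m)$. The sum $S=\sum_i(\tilde Z_i-E\tilde Z_i)$ has terms bounded by $2B$. Denote its variance by $\varsigma^2$.

If $\varsigma<8B$, Cantelli's inequality gives $P(S\le8B)\ge1/2$. If $\varsigma\ge8B$, the Berry--Esseen inequality, which holds with constant $1/2$ for identically distributed terms~\cite{She}, gives
\[
\Big|P(S\le0)-\frac12\Big|\le\frac{\sum_iE|\tilde Z_i-E\tilde Z_i|^3}{2\varsigma^3}\le\frac{B}{\varsigma}\le\frac18 .
\]
In either case, $\sum_iZ_i\le9B$ with probability at least $3/8-1/16$. We have $9B/m\le\eta(m)$, and the same argument applies to $-Z_i$. Therefore
\begin{equation}\label{a2}
P(\bar Z\le\eta(m))\ge1/4,\qquad P(\bar Z\ge-\eta(m))\ge1/4 .
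\end{equation}

The interval is valid if the event in \eqref{a1} occurs in fewer than $b/8$ batches and each event in \eqref{a2} occurs in at least $b/8$ batches. By Hoeffding's inequality, each of these three requirements fails with probability at most $\exp(-b/128)$.
\end{proof}

The last lemma is a known use of the Poincar\'e inequality; see \cite{ACPT,Log}.

\begin{lemma}\label{A2}
For fixed $y$ and $\delta$, a uniformly random orthonormal basis satisfies \eqref{basis} with probability at least $1/2$.
\end{lemma}

\begin{proof}
The function
\[
\rho(d)=\frac{f(y+\delta d)-f(y-\delta d)}{2\delta}-\nabla f(y)^\top d
\]
is odd, and $\|\nabla\rho\|\le L\delta$ on the unit ball. The square of the left-hand side of \eqref{basis} equals $\sum_i\rho(d_i)^2$. For $n=1$ this is at most $L^2\delta^2$. For $n\ge2$, the Poincar\'e inequality on the unit sphere gives $E\rho^2\le E\|\nabla\rho\|^2/(n-1)$, so the sum has mean at most $2L^2\delta^2$. The claim follows from Markov's inequality.
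\end{proof}

\end{document}
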